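# When Do Matching Weights Beat Inverse Propensity Weights? A Critical Tail Exponent for Augmented Match Weighted Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented match weighted (AMW) estimator of Xu, Zhang and Yang replaces the weights of the augmented inverse propensity weighted (AIPW) estimator by weights from $K$-nearest neighbor propensity score matching. It is intended for scores near zero or one. When both nuisance models are correct, first-order theory gives the two estimators the same variance, so it cannot say when the replacement pays.

This article determines how extreme the scores must be. We expand the difference of the mean squared errors to second order for every $K=o(n)$. If the score distribution has tails of order $s^\gamma$, the winner is decided by a universal critical exponent $\gamma^*$. Below it, AMW wins once $K$ is large enough. Above it, AIPW wins for every $K$. For matching on the logit scale, $\gamma^*\approx4.46$ is the root of
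$$4\sin\frac{\pi}{2(1+\gamma)}=2^{1/(1+\gamma)}.$$
Matching on the probability scale also has a unique critical exponent. We further obtain the optimal number of matches, a second threshold $\gamma=3$ for misspecified outcome models, and an extension to estimated nuisance parameters.

## 1. Introduction

Observational studies often contain units whose probability of treatment is close to zero or one. The AIPW estimator (Robins et al. 1994) divides by this probability, so a few units can account for much of its variance (Kang and Schafer 2007). Matching involves no such division. Xu, Zhang and Yang (2023) therefore proposed the AMW estimator, which keeps the form of AIPW and takes its weights from matching. Their simulations favor AMW under extreme scores. Their theory assumes scores bounded away from zero and one, and it finds the two estimators equivalent. How extreme must the scores be before AMW has the smaller mean squared error (MSE)?

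Simulation studies suggest that a crossover exists. Frölich (2004) found matching preferable to weighting, while Busso et al. (2014) found weighting competitive unless overlap is poor. Existing theory does not locate the crossover. Abadie and Imbens (2006, 2016) computed the efficiency loss for fixed $K$. Lin et al. (2023) and He and Han (2024) showed that this loss vanishes as $K\to\infty$, and Galvao et al. (2026) did the same for quantile effects. These are first-order results under strict overlap. Viel et al. (2025) and Viel (2026) bound convergence rates in the presence of boundaries and unbounded supports. Khan and Tamer (2010) and Ma and Wang (2020) treat tails heavy enough to give inverse weighting infinite variance. Second-order MSE expansions were derived for kernel methods by Ichimura and Linton (2005) and Frölich (2005). We know of none for nearest neighbor propensity score matching.

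We find that two effects decide the comparison. The first is the sampling noise in the match counts, which is the $1/K$ term of Abadie and Imbens. The second comes from the roughly $K$ most extreme donors. Matching caps their weights, which lowers the variance. It also shifts weight onto donors of rank near $K$, which raises it. The net effect has a universal constant, and this constant changes sign exactly once as the tail becomes lighter. The change occurs well inside the range where the efficiency bound is finite.

Section 2 reviews the estimators. Section 3 describes the matching weights near the ends of the score distribution. Section 4 states the results, first for fixed and then for estimated nuisance parameters. Section 5 discusses their scope. All proofs are in the supplementary material that follows the references.

## 2. A review of methodologies

### 2.1 Basic setup

We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$ and $Y=Y(A)$. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$. Write $S=e(X)=\mathbb P(A=1\mid X)$ and $\mu_a(X)=\mathbb E\{Y(a)\mid X\}$.

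Let $\theta$ collect the parameters of the propensity score and outcome models. Until Section 4.2, $\theta$ is fixed and the propensity score model is correct. The working outcome regressions are denoted by $\mu_a^*$, and the outcome model is *correct* if $\mu_a^*=\mu_a$.

**Assumption 1.** $\{Y(0),Y(1)\}\perp A\mid X$, and $S$ has a positive density on an interval contained in $(0,1)$. The variables $Y(a)$ and $\mu_a^*(X)$ are square integrable. The functions $v_a(s)=\mathbb V\{Y(a)-\mu_a^*(X)\mid S=s\}$ are continuous and positive on the closure of that interval.

### 2.2 The AIPW and AMW estimators

Both estimators have the form
$$\hat\tau=\frac1n\sum_{i=1}^n\Big[\mu_1^*(X_i)-\mu_0^*(X_i)+(2A_i-1)\,w_i\{Y_i-\mu^*_{A_i}(X_i)\}\Big].$$
AIPW uses $w_i=A_i/S_i+(1-A_i)/(1-S_i)$.

For AMW, each unit is matched with replacement to its $K$ nearest units in the opposite arm, or to all of them if there are fewer than $K$. If unit $i$ is used $M_i$ times, then $w_i=1+M_i/K$. The distance is $|\ell(S_i)-\ell(S_j)|$, where $\ell$ is either the identity (the *probability scale*, used by Xu et al.) or the logit (the *logit scale*).

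Throughout, $K=K_n\ge1$ is any sequence with
$$t:=K/n\to0,$$
so that matching remains local. Our object is
$$\mathcal D_n=n\{\mathrm{MSE}(\hat\tau_{\mathrm{AMW}})-\mathrm{MSE}(\hat\tau_{\mathrm{AIPW}})\}.$$
We say that AMW *wins* if $\mathcal D_n<0$ for all large $n$, and that AIPW wins if $\mathcal D_n>0$ for all large $n$. Let $K^*$ minimize $\mathcal D_n$ over $K\le n/\log n$.

## 3. Matching weights near the ends of the score distribution

### 3.1 Quantile coordinates

We describe the treated arm. The definitions for the control arm follow on replacing $(A,S)$ by $(1-A,1-S)$.

Let $p=\mathbb P(A=1)$, $F(s)=\mathbb P(A=1,S\le s)$ and $U=F(S)$. For $0<u<p$, put
$$Q=F^{-1},\qquad r=\frac{1-Q}{Q},\qquad z=\ell\circ Q,\qquad d(u)=\min(u,p-u).$$
Then $\mathbb P(A=1,U\in du)=du$ and $\mathbb P(A=0,U\in du)=r(u)\,du$. The function $r$ is decreasing, and a treated unit at $u$ has AIPW weight $1+r(u)$.

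Each arm has two ends, $u=0$ and $u=p$. For an end $j$, let $r_j(x)$ and $z'_j(x)$ be the values of $r$ and $z'$ at distance $x$ from it. Let $v_{(j)}$ be the value of that arm's variance function at the end. Call the end *active* unless $r_j(x)\to0$ as $x\to0$.

**Assumption 2.** In each arm, the functions $\chi=r$ and $\chi=z'$ are twice continuously differentiable and satisfy $d|\chi'|+d^2|\chi''|\le C\chi$. At each active end, as $x\to0$,
$$\frac{\partial\log r_j(x)}{\partial\log x}\to-\varepsilon_j,\qquad \frac{\partial\log z_j'(x)}{\partial\log x}\to\xi_j-1,$$
where $0\le\varepsilon_j<1/2$ and $0\le\xi_j\le1$.

The main examples are the following.

- **Design I (strict overlap).** $S$ has a positive $C^2$ density on $[c_0,c_1]\subset(0,1)$.
- **Design II (normal linear predictor).** $\operatorname{logit}S$ is nondegenerate normal.
- **Design III (polynomial tails).** $\operatorname{logit}S$ has a positive $C^2$ density $\varphi$ on $\mathbb R$. The function $\psi=(\log\varphi)'$ and its derivative are bounded, with $\psi(-\infty)=\gamma_1$ and $\psi(\infty)=-\gamma_0$. We require $\gamma:=\min(\gamma_0,\gamma_1)>1$.

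In Design III, $\mathbb P(S\le s)=s^{\gamma_1+o(1)}$ and $\mathbb P(1-S\le s)=s^{\gamma_0+o(1)}$ as $s\to0$. An example is $S\sim\mathrm{Beta}(\gamma_1,\gamma_0)$. For $\gamma<1$ the comparison is trivial, because AIPW has infinite variance and AMW does not.

**Lemma 1.** *All three designs satisfy Assumption 2. In Design I, all four ends are active and $(\varepsilon,\xi)=(0,1)$. In the other two, the active ends are the treated end at $S=0$ and the control end at $S=1$. In Design II, $(\varepsilon,\xi)=(0,0)$. In Design III, arm $a$ has $\varepsilon=1/(1+\gamma_a)$, with $\xi=0$ on the logit scale and $\xi=\varepsilon$ on the probability scale.*

### 3.2 The limiting weight profile

Write $\eta=1-\varepsilon$. Let $\mathcal M_\xi(y,y')=\{(y^\xi+y'^\xi)/2\}^{1/\xi}$, which is the geometric mean when $\xi=0$. Define
$$G(y)=\mathcal M_\xi(y,y+1)^\eta\ \ (y\ge0),\qquad G(y)=0\ \ (y<0),\qquad h(y)=\frac{G(y)-G(y-1)}{\eta}.$$

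Consider the donor of rank $Ky$ from an active end. In units of $r_j(t)$, we will show that its value of $M_i/K$ tends to $h(y)$ as $K\to\infty$. The corresponding quantity for AIPW tends to $y^{-\varepsilon}$. The profile $h$ is bounded and increases on $(0,1)$, so the most extreme donor does not receive the largest weight.

Taylor expansion gives $h(y)=y^{-\varepsilon}\{1+O(y^{-2})\}$ as $y\to\infty$. It also gives
$$\int_0^N\{h(y)-y^{-\varepsilon}\}\,dy=\frac1\eta\Big\{\int_{N-1}^NG(y)\,dy-N^\eta\Big\}=O(N^{-1-\varepsilon}).\tag{1}$$
Thus matching redistributes weight without changing the total. The effects on variance and bias are measured by
$$\kappa(\varepsilon,\xi)=\int_0^\infty\{h(y)^2-y^{-2\varepsilon}\}\,dy,\qquad \omega(\varepsilon,\xi)=\int_0^\infty\{y^\varepsilon h(y)-1\}\,dy.$$
By (1), $\kappa(0,\xi)=\int(h-1)^2>0$. When $(\varepsilon,\xi)=(0,1)$, we have $h(y)=y+1/2$ on $(0,1)$ and $h=1$ afterwards, so $\kappa(0,1)=1/12$.

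## 4. Main theory

Define
$$V=\frac12\,\mathbb E\Big[v_1(S)\frac{1-S^2}{S}+v_0(S)\frac{1-(1-S)^2}{1-S}\Big],$$
$$\mathcal E(t)=t\sum_{j\text{ active}}\kappa(\varepsilon_j,\xi_j)\,v_{(j)}\,r_j(t)^2,\qquad \rho_n=\frac1K+t\sum_{j\text{ active}}r_j(t)^2.$$
The constant $V$ is that of Abadie and Imbens (2016).

### 4.1 Mean squared error based on fixed $\theta$

**Theorem 1.** *Under Assumptions 1–2, if the outcome model is correct, then*
$$\mathcal D_n=\frac VK+\mathcal E\Big(\frac Kn\Big)+o(\rho_n).$$

The first term always favors AIPW. The next theorem gives the sign of the second.

**Theorem 2.** *Put $\varepsilon=1/(1+\gamma)$ for $\gamma>1$. On each matching scale there is a number $\gamma^*\in(3,\infty)$ such that $\kappa<0$ for $\gamma<\gamma^*$ and $\kappa>0$ for $\gamma>\gamma^*$. More precisely:*

*(a) On the logit scale, for $0\le\varepsilon<1/2$,*
$$\kappa(\varepsilon,0)=\frac{\Gamma(1+\eta)\,\Gamma(-\eta-\tfrac12)}{2^{\eta+2}\sqrt\pi\,\eta^2}\Big(2^\varepsilon-4\sin\frac{\pi\varepsilon}2\Big).$$
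*In particular, $\kappa(0,0)=1/6$ and $\gamma^*\approx4.46$.*

*(b) On the probability scale, $\eta^2\kappa(\varepsilon,\varepsilon)$ is continuous and strictly decreasing on $[0,1/2)$. It equals $1/6$ at $\varepsilon=0$ and is negative at $\varepsilon=1/4$.*

Rough quadrature places the root in (b) near $\gamma=4.6$. That numerical value is not part of the theorem and is not used below.

**Corollary 1.** *Suppose Assumption 1 holds and the outcome model is correct.*

1. *In Design III with $\gamma<\gamma^*$, AMW wins whenever $K\ge n^{x}$ for some $x>(\gamma-1)/(2\gamma)$.*
2. *In Design III with $\gamma>\gamma^*$, AIPW wins for every $K$, and $K^*=n^{(\gamma-1)/(2\gamma)+o(1)}$.*
3. *In Designs I and II, AIPW wins for every $K$. In Design I, $K^*\sim(Vn/V')^{1/2}$, where*
$$V'=\frac1{12}\sum_{c\in\{c_0,c_1\}}\Big\{v_1(c)\frac{(1-c)^2}{c^2}+v_0(c)\frac{c^2}{(1-c)^2}\Big\}.$$

AMW is unbiased in this setting. The finite optimum in parts 2 and 3 arises because its variance eventually increases with $K$.

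We next allow the outcome model to be wrong.

**Assumption 3.** The function $\mu_1^*-\mu_0^*$ is bounded, and $m_a(s)=\mathbb E\{Y(a)-\mu_a^*(X)\mid S=s\}$ is continuously differentiable on $[0,1]$.

In Design III, let $\omega_a$ be the value of $\omega$ at the active end of arm $a$. Put
$$\Xi=\mathbb E\,\frac{\{(1-S)m_1(S)+Sm_0(S)\}^2}{S(1-S)},\qquad b=\omega_1m_1'(0)+\omega_0m_0'(1).$$

**Theorem 3.** *In Design III, under Assumptions 1 and 3, we have $\omega_0,\omega_1>0$ and*
$$\mathcal D_n=-\Xi+\frac VK+\mathcal E\Big(\frac Kn\Big)+b^2\frac{K^2}n+o\Big(\rho_n+\frac{K^2}n\Big).$$

The first-order gain $\Xi$ appears because matching removes the part of the residual explained by the score. Under strict overlap it can be read from the variance formula of He and Han (2024). If $\Xi>0$, AMW wins whenever $K\to\infty$ and $K=o(\sqrt n)$. Winning for *every* working model requires a heavier tail.

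**Corollary 2.** *Consider Design III under Assumptions 1 and 3.*

1. *If $\gamma<3$, AMW with $K=\lceil n^{1/3}\rceil$ wins for every working outcome model.*
2. *If $\gamma>3$, AIPW wins for every $K$ when $m_1(s)=s$ and $m_0(s)=s-1$.*
3. *If $b\ne0$, then $K^*\sim\{Vn/(2b^2)\}^{1/3}$ for $\gamma>3$, and $K^*=n^{2/(\gamma+3)+o(1)}$ for $\gamma<3$.*

### 4.2 Mean squared error based on estimated $\theta$

We now fit both models on the same sample. We compare MSEs conditionally on the covariates and treatments, which avoids the rare samples on which a fit does not exist.

**Assumption 4.** The models $\operatorname{logit}e(X)=\alpha^{*\top}X$ and $\mu_a(X)=\beta_a^\top X$ hold, and $\mathbb V\{Y(a)\mid X\}=v_a>0$ is constant. The matrix $\mathbb E(XX^\top)$ is nonsingular, and $\mathbb Ee^{c|X|}<\infty$ for some $c>0$. Either $\alpha^\top X$ follows Design II for all $\alpha$ near $\alpha^*$, or it follows Design III for all such $\alpha$. In the latter case, the bounds and limits for $\psi$ are uniform in $\alpha$, and $\psi(l)$ is continuous in $\alpha$ for each $l$.

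For an intercept and elliptically distributed covariates, the conditions near $\alpha^*$ follow from those at $\alpha^*$.

Estimate $\beta_a$ by least squares in arm $a$. Estimate $\alpha^*$ by maximum likelihood, rounded to a grid whose mesh is a fixed multiple of $n^{-1/2}$. This is Le Cam's device, also used by Abadie and Imbens (2016) and He and Han (2024). Let $\hat{\mathcal D}_n$ be $n$ times the difference of the conditional MSEs of the resulting AMW and AIPW estimators.

**Theorem 4.** *Under Assumptions 1 and 4, with $V$, $\mathcal E$ and $\rho_n$ evaluated at the true parameters,*
$$\hat{\mathcal D}_n=\frac VK+\mathcal E\Big(\frac Kn\Big)+o_{\mathbb P}(\rho_n).$$

Estimating the nuisance parameters therefore leaves the critical exponent unchanged.

## 5. Discussion

Extreme scores do favor AMW, but scores that approach zero or one are not enough. With a correct outcome model, AMW can gain when the tail exponent is below $\gamma^*$. It loses for lighter polynomial tails and for a normal linear predictor.

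The results also bear on the choice of $K$. Lemma 2 of Xu et al. (2023), which applies interior nearest neighbor formulas, describes a variance decreasing like $1/K$ and a bias growing like $K^2$. The ends of the score distribution change both. The variance can increase with $K$, and under polynomial tails the bias is of order $K/n$ when $b\neq0$.

These statements are asymptotic, and convergence can be slow. A light-tailed design may behave like a heavy-tailed one at moderate $n$, so the results do not contradict the simulations of Xu et al. We have not treated $\gamma=\gamma^*$, the case $\gamma=3$ in Corollary 2, a misspecified propensity score, or an unrounded estimator in Theorem 4.

---

# Supplementary material

We argue for the treated arm, since the control arm is symmetric. Write $\bar r=1+r=1/Q$. Constants $C$ do not depend on $n$, $K$ or $u$.

The event that an arm has at most $K+1$ units has exponentially small probability, and matching weights never exceed $n$. We therefore ignore this event when summing weights or deleting a unit.

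We use two standard results.

- **Regular variation** (Bingham et al. 1987, Section 1.5). Suppose $xf'(x)/f(x)\to\varrho$ as $x\downarrow0$. Then $f(xy)/f(x)\to y^\varrho$ locally uniformly in $y>0$. If $\varrho>-1$, then $\int_0^xf\sim xf(x)/(1+\varrho)$.
- **The Efron–Stein inequality** (Boucheron et al. 2013, Theorem 3.1). If $T$ is a function of independent observations and $T^{(k)}$ does not depend on the $k$th, then $\mathbb V(T)\le\sum_k\mathbb E(T-T^{(k)})^2$.

In particular, $\int_0^p\bar r^2<\infty$, and $H(u):=\int_0^ur$ satisfies $H(u)\le Cu\bar r(u)$. We extend $H$ and $Q$ as constants outside $[0,p]$.

## S1. Proof for Lemma 1

In Design I, $r$ and $z'$ are positive and $C^2$ on $[0,p]$, which gives the claim.

In the other designs, let $l$ denote the logit of the score. Put $\varphi_1(l)=\varphi(l)/(1+e^{-l})$ and $\psi_1=(\log\varphi_1)'$. Then $du=\varphi_1\,dl$ and $\psi_1'$ is bounded. L'Hôpital's rule gives $d\,|\psi_1|/\varphi_1\to1$ as $l\to\pm\infty$. Hence $d/\varphi_1\le C/(1+|\psi_1|)$.

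We have $\log r=-l$. On the logit scale $\log z'=-\log\varphi_1$, and the probability scale adds $\log\{Q(1-Q)\}$. Each of these functions $f$ satisfies $|f_l|\le C(1+|\psi_1|)$ and $|f_{ll}|\le C$. The derivative bounds now follow from
$$f_u=f_l/\varphi_1,\qquad f_{uu}=(f_{ll}-\psi_1f_l)/\varphi_1^2.$$

As $u\to0$, we have $u\psi_1/\varphi_1\to1$. Also $u/\varphi_1$ tends to $0$ in Design II and to $1/(1+\gamma_1)$ in Design III. This gives the stated indices. At the other end, $r\to0$. ∎

## S2. Moments of a matching weight

Let $\mathbb E_u$ denote expectation given $A_1=1$ and $U_1=u$, and put $W=M_1/K$. Let $\bar w$ be $1$ plus $K^{-1}$ times the number of controls between the $3K$th treated neighbors on the two sides of $u$. A missing neighbor is replaced by the end of the interval.

**Lemma 2.** *Under Assumption 2, the following hold for large $n$.*

*(a) $W\le\bar w$, and the conditional $L^4$ norm of $\bar w$ is at most $C\bar r(u\vee t)$. The latter bound also holds when unit 1 is a control.*

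*(b) If $d=d(u)\ge t$, then*
$$|\mathbb E_uW-r|\le C\bar r\,\frac{t^2}{d^2},\qquad\Big|\mathbb E_u(W-r)^2-\frac{r+r^2/2}K\Big|\le C\bar r^2\Big(\frac{t^2}{d^2}+\frac{t}{d\sqrt K}\Big).$$

*(c) Suppose $K\to\infty$ and $u$ is at distance $ty$ from end $j$, for a fixed $y>0$ with $y\neq1$. If the end is active, $W/r_j(t)\to h(y)$ in probability. Otherwise $W\to0$ in probability.*

**Proof.** We use the catchment intervals of Abadie and Imbens (2006). Place each other treated unit at its coordinate $U_i$. Give each other control an independent dummy position, uniform on $(p,1)$. These $n-1$ positions are independent and uniform on the circle $\mathbb R/\mathbb Z$.

Let $\delta_+$ and $\delta_-$ be the distances from $u$ to the $K$th position in each direction, and put $\delta=\delta_++\delta_-$. Then $(\delta_+,\delta_-,1-\delta)$ is Dirichlet$(K,K,n-2K)$. In particular, $\|\delta\|_k\le C_kt$ for every $k$.

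Put $\operatorname{mid}(u,u')=z^{-1}[\{z(u)+z(u')\}/2]$. A control uses unit 1 exactly when its true coordinate lies between $\operatorname{mid}(u-\delta_-,u)$ and $\operatorname{mid}(u,u+\delta_+)$. The left endpoint is replaced by $0$ if $\delta_->u$, and the right endpoint by $p$ if $\delta_+>p-u$. Let $\lambda$ be the integral of $r$ over this interval. Given all positions on the circle, $M_1$ is binomial with parameters $n_0$ and $\lambda/(1-p)$, where $n_0$ is the number of controls.

*(a)* Concavity of $H$ gives
$$H(u+\delta_+)-H(u-\delta_-)\le\delta H(u)/u\le C\delta\bar r(u).$$
For $u<t$, the left side is also at most $H(t)+\delta r(t)$. It is therefore always at most $C(t+\delta)\bar r(u\vee t)$. The same holds with $3K$ neighbors in place of $K$. The $L^4$ norm of a binomial variable is at most $C(1+\text{mean})$, which proves (a).

*(b)* Let $\mathcal G=\{\max(\delta_+,\delta_-)\le d/2\}$. Then $\mathbb P(\mathcal G^c)\le C_k(t/d)^k$ for every $k$. By (a) and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(\bar r^{\,i}t^2/d^2)$ to $\mathbb E_u|W-r|^i$ for $i=1,2$.

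Put $\Phi(x)=H\{\operatorname{mid}(u,u+x)\}$. The derivative of the midpoint in $x$ is $z'(u+x)/\{2z'(\operatorname{mid})\}$. By Assumption 2, $r$ and $z'$ vary by bounded factors on $[u-d/2,u+d/2]$. Hence $\Phi'(0)=r/2$, and for $|x|\le d/2$ we have $|\Phi''|\le Cr/d$ and $|\Phi'''|\le Cr/d^2$. On $\mathcal G$, $\lambda=\Phi(\delta_+)-\Phi(-\delta_-)$, so
$$2\lambda/\delta=r+\Phi''(0)(\delta_+-\delta_-)+O(r\delta^2/d^2).\tag{2}$$

Given only $\delta_\pm$, on $\mathcal G$ the count $M_1$ is binomial with parameters $n-1-2K$ and $\lambda/(1-\delta)$. Thus
$$\mathbb E_u(W\mid\delta_\pm)=Z\,\frac{2\lambda}{\delta},\qquad Z=\frac{(n-1-2K)\,\delta}{2K(1-\delta)},$$
$$\mathbb V_u(W\mid\delta_\pm)=\frac{\mathbb E_u(W\mid\delta_\pm)}K-\frac{\{\mathbb E_u(W\mid\delta_\pm)\}^2}{n-1-2K}.$$
Beta integrals show that each fixed moment of $Z$ is bounded, that $\mathbb EZ=1$, and that
$$\mathbb V(Z)=\frac{n-1}{2K(n-2K-2)}=\frac1{2K}+O\Big(\frac1n\Big).$$

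By symmetry, $\mathbb E\{Z(\delta_+-\delta_-)1_{\mathcal G}\}=0$. Together with (2), this gives the first bound.

On $\mathcal G$, the conditional variance contributes $r/K+O(\bar rt^2/d^2+\bar r^2/n)$ to $\mathbb E_u(W-r)^2$. The conditional mean of $W-r$ is $r(Z-1)+O(rZ\delta/d)$. Its square contributes
$$\frac{r^2}{2K}+O\Big\{\bar r^2\Big(\frac{t^2}{d^2}+\frac t{d\sqrt K}+\frac1n\Big)\Big\}.$$
Since $1/n\le t/(d\sqrt K)$, the second bound follows.

*(c)* We have $\delta_\pm/t\to1$ in probability. At the end $u=0$, regular variation gives, locally uniformly,
$$\frac{z(ty)-z(t)}{tz'(t)}\to\int_1^yx^{\xi-1}dx,\qquad\frac{\operatorname{mid}(ty,ty')}t\to\mathcal M_\xi(y,y'),\qquad\frac{H(ty)}{tr(t)}\to\frac{y^\eta}\eta.$$
With probability tending to one, the $K$th left neighbor exists if $y>1$ and is missing if $y<1$. Hence $\lambda/\{tr(t)\}\to h(y)$. Since $n\lambda\to\infty$ and $n_0/n\to1-p$, the binomial law gives $W/r(t)\to h(y)$.

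An active right end is treated by reflection. At an inactive end, $\lambda=o_{\mathbb P}(t)$, so $W\to0$. ∎

Using (a) where $d<t$ and (b) elsewhere, we also obtain
$$\int_0^p|\mathbb E_uW-r|\,du\le Ct\bar r(t).\tag{3}$$

## S3. Proof for Theorem 1

Given the covariates and treatments, both estimators have mean $n^{-1}\sum_i(\mu_1-\mu_0)(X_i)$. Since $X\perp A\mid S$, the treated arm contributes
$$\int_0^pv_1\{Q(u)\}\big[\mathbb E_u(1+W)^2-(1+r)^2\big]du$$
to $\mathcal D_n$. By passing to subsequences, we may assume that $K$ is constant or tends to infinity. Fix $N>1$.

*The region $d\ge Nt$.* The bracket equals $2\bar r\,\mathbb E_u(W-r)+\mathbb E_u(W-r)^2$. By Lemma 2(b), it differs from $(r+r^2/2)/K$ by at most
$$C\bar r^2\big(N^{1/2}t^2/d^2+N^{-1/2}K^{-1}\big).$$
Here $\bar r\le\bar r(t)$ and $\int t^2/d^2\le2t/N$, so the integrated error is at most $CN^{-1/2}\rho_n$. The main term integrates to $K^{-1}\{\int_0^pv_1(r+r^2/2)+o(1)\}$. This is the treated part of $V/K$, because $s(r+r^2/2)=(1-s^2)/(2s)$ when $r=(1-s)/s$.

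*The region $d<Nt$.* If $K$ is constant, this region contributes at most $C\int_{d<Nt}\bar r^2=o(1)$. Also $\mathcal E(t)\to0$, so the theorem follows in this case.

Suppose $K\to\infty$. By Lemma 2(a), the convergence in Lemma 2(c) holds for the first two moments, and these are bounded for $y\in(0,N)$. Regular variation handles the integrals of $r$ and $r^2$. An inactive end therefore contributes $o(t)$, and an active end contributes
$$t\,v_{(j)}\Big[r_j(t)^2\int_0^N(h^2-y^{-2\varepsilon_j})\,dy+2r_j(t)\int_0^N(h-y^{-\varepsilon_j})\,dy\Big]+o(\rho_n).$$
Let $n\to\infty$ and then $N\to\infty$. The first integral tends to $\kappa$, and the second tends to zero by (1). ∎

## S4. Proof for Theorem 2

### The logit scale

Here $\eta^2h(y)^2$ equals
$$g_\eta(y)=y^\eta\{(y+1)^{\eta/2}-(y-1)^{\eta/2}1_{y>1}\}^2.$$
The function
$$\Psi(\eta)=\int_0^1g_\eta\,dy+\int_1^\infty(g_\eta-\eta^2y^{2\eta-2})\,dy-\frac{\eta^2}{2\eta-1}$$
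is analytic for $-1<\operatorname{Re}\eta<3/2$, $\eta\ne1/2$. It equals $\eta^2\kappa$ for $1/2<\eta\le1$. For $-1<\eta<-1/2$ it equals $\int_0^\infty g_\eta$, and expanding the square gives convergent beta integrals:
$$\Psi(\eta)=2B(1+\eta,-1-2\eta)-B\big(1+\tfrac\eta2,-\tfrac12-\eta\big).$$
By the duplication and reflection formulas, this is
$$\frac{\Gamma(1+\eta)\Gamma(-\eta-\frac12)}{\sqrt\pi}\Big(2^{-2\eta-1}-2^{-\eta}\cos\frac{\pi\eta}2\Big).$$
Analytic continuation proves the formula in (a).

The gamma factors are positive for $1/2<\eta\le1$. The function $2^\varepsilon-4\sin(\pi\varepsilon/2)$ is strictly decreasing on $[0,1/2]$ and changes sign between $0.1832$ and $0.1833$.

### The probability scale

Put $R(y)=y^\varepsilon h(y)$ and write
$$c(\varepsilon):=\eta^2\kappa(\varepsilon,\varepsilon)=J+I-1-\frac{\varepsilon^2}{1-2\varepsilon},$$
$$J=\int_0^1G^2\,dy,\qquad I=\eta^2\int_1^\infty y^{-2\varepsilon}(R^2-1)\,dy.$$
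Dominated convergence shows that $c$ is continuous on $[0,1/2)$, and $c(0)=1/6$ by (a). On compact subsets of $(0,1/2)$, the $\varepsilon$-derivatives of the integrands are bounded and are $O(y^{-2}\log y)$ at infinity. We may therefore differentiate under the integrals.

*Step 1: $J'\le0.52+\varepsilon/2$.* Let $\mathcal M=\mathcal M_\varepsilon(y,y+1)$ and $g=y(y+1)$, so that $\mathcal M^2\ge g$. Then
$$\partial_\varepsilon G^2=-\eta^{-1}G^2\log G^2+2\eta G^2\,\partial_\varepsilon\log\mathcal M.$$

For the first term, use $-G^2\log G^2\le1-G^2$ and $G^2\ge g(1-\varepsilon\log g)$. We have $\int_0^1g=5/6$ and $\int_0^1g\log g=\frac23\log2-\frac7{18}<0.08$. The first term thus integrates to at most $(1/6+0.08\varepsilon)/\eta\le1/6+\varepsilon/2$.

For the second term, put $x=\frac\varepsilon2\log(1+1/y)$. Then $\log\mathcal M=\frac12\log g+\varepsilon^{-1}\log\cosh x$, and
$$\varepsilon^2\partial_\varepsilon\log\mathcal M=x\tanh x-\log\cosh x=\sum_{i\ge1}\frac{\tanh^{2i}x}{2i(2i-1)}\le(\log2)\tanh^2x.$$
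Convexity of $s^{1/\varepsilon-1}$ gives
$$1=\varepsilon^{-1}\int_{y^\varepsilon}^{(y+1)^\varepsilon}s^{1/\varepsilon-1}ds\ge2\varepsilon^{-1}\mathcal M\tanh x.$$
The second term is therefore at most $\frac12\eta(\log2)\mathcal M^{-2\varepsilon}\le\frac12\eta(\log2)y^{-\varepsilon}$. Its integral is at most $\frac12\log2$, and $\frac16+\frac12\log2<0.52$.

*Step 2: a bound on $I'$.* Differentiating $w\mapsto\mathcal M_\varepsilon(1,1+w)^\eta$ shows that, for $y>1$,
$$R(y)=\frac y2\int_{-1/y}^{1/y}k(w)\,dw,\qquad k(w)=\frac{\cosh(\varepsilon\zeta/2)^{1/\varepsilon-2}}{\sqrt{1+w}},\qquad\zeta=\log(1+w).$$
The numerator of $k$ lies between $1$ and $\cosh(\zeta/2)$. Hence
$$R^2\ge\frac2{1+\sqrt{1-y^{-2}}}\ge1+\frac1{4y^2},\qquad k(w)\le\frac{2+w}{2(1+w)}.\tag{4}$$
Now put $x=\varepsilon\zeta/2$. The inequalities $x\tanh x\le2\log\cosh x\le x^2$ give
$$\partial_\varepsilon\log k=\varepsilon^{-2}\{(1-2\varepsilon)x\tanh x-\log\cosh x\}\le(1-4\varepsilon)_+\,\zeta^2/8.$$
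Also $\eta h(y)\le(y+\frac12)^\eta-(y-1)^\eta\le3/2$, so $2\eta^2y^{-2\varepsilon}R\le3$.

By Fubini's theorem, the part of $I'$ that comes from differentiating $R$ is at most
$$\frac{3(1-4\varepsilon)_+}8\int_{-1}^1k\,\zeta^2\,\frac{1-w^2}{4w^2}\,dw\le\frac{3(1-4\varepsilon)_+}{64}\int_{-1}^1(2+w)(1-w)\frac{\zeta^2}{w^2}\,dw.$$
On $(-1,0)$, use $(2+w)(1-w)\le9/4$ and $\int_{-1}^0\zeta^2/w^2\,dw=\pi^2/3$. On $(0,1)$, use $\zeta\le w$. The last integral is then at most $3\pi^2/4+7/6$, so this part of $I'$ is at most $0.41(1-4\varepsilon)_+$.

By (4), the remaining part of $I'$ satisfies
$$-\int_1^\infty(2\eta+2\eta^2\log y)\,y^{-2\varepsilon}(R^2-1)\,dy\le-\frac{q+q^2}2,\qquad q=\frac{\eta}{1+2\varepsilon}\ge1-3\varepsilon.$$

*Step 3: monotonicity.* The derivative of $\varepsilon^2/(1-2\varepsilon)$ is at least $2\varepsilon+6\varepsilon^2$. For $\varepsilon\le1/4$, Steps 1 and 2 give
$$c'(\varepsilon)\le-0.07+1.36\varepsilon-10.5\varepsilon^2<0,$$
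since the discriminant is negative. For $\varepsilon\ge1/4$, they give $c'(\varepsilon)\le0.52-1.5\varepsilon-6\varepsilon^2<0$.

*Step 4: $c(1/4)<0$.* Take $\varepsilon=1/4$. The function $G$ is increasing and concave on $[0,\infty)$, with $G(0)=1/8$ and $G(y)\le1+\frac34(y-\frac12)$. For $y>1$, this and (4) give
$$\eta y^{-\varepsilon}\le\eta h(y)\le G(1)-G(0)\le\tfrac54,\qquad\eta y^{-\varepsilon}\le\tfrac34.$$
Factoring the difference of squares and using (1),
$$I\le2\eta\int_1^\infty(h-y^{-\varepsilon})\,dy=2\Big(1-\int_0^1G\Big).$$
Consequently $c(1/4)\le\int_0^1(G-1)^2-1/8$.

We have $G(0.1)>0.49$ and $G(5/8)>1$. Bounding $G$ below by the chords through $(0,1/8)$, $(0.1,0.49)$ and $(5/8,1)$ gives $\int_0^1(1-G)_+^2<0.095$. The linear upper bound gives $\int_0^1(G-1)_+^2\le3/128<0.024$. The sum is less than $1/8$. ∎

## S5. Proof for Theorem 3

*Positivity of $\omega$.* We have $G(y)\le(y+1/2)^\eta$ for $y\ge0$. By Jensen's inequality, the left side of (1) is nonpositive for every $N>0$ and negative for $N<1$. Denote it by $D(N)$. Integration by parts gives $\omega=-\varepsilon\int_0^\infty y^{\varepsilon-1}D(y)\,dy>0$.

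*Decomposition.* Let $\tau(s)=\mathbb E\{Y(1)-Y(0)\mid S=s\}$, which is bounded. Given all $(S_i,A_i)$, either estimator has mean
$$\frac1n\sum_i\tau(S_i)+B_1-B_0,\qquad B_a=\frac1n\sum_i(1_{A_i=a}w_i-1)\,m_a(S_i).$$

Its conditional variance has three parts. The part free of the weights cancels in $\mathcal D_n$. The part linear in the weights has a bounded coefficient, so by (3) the treated arm contributes $O\{t\bar r(t)\}=o(\rho_n)$. The quadratic part contributes $V/K+\mathcal E(t)+o(\rho_n)$, by the calculation in Section S3.

For AIPW,
$$B_1-B_0=\frac1n\sum_i(A_i-S_i)\Big\{\frac{m_1(S_i)}{S_i}+\frac{m_0(S_i)}{1-S_i}\Big\}.$$
This has mean zero and variance $\Xi/n$, and it is uncorrelated with each $\tau(S_i)$. It remains to study $B_1$ for AMW.

*The mean.* Adding a constant to $m_1$ does not change $B_1$. Hence
$$\mathbb EB_1=\int_0^p\{m_1(Q)-m_1(0)\}(\mathbb E_uW-r)\,du,\qquad|m_1(Q)-m_1(0)|\le C/\bar r.$$
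By Lemma 2, the region $d\ge Nt$ contributes $O(t/N)$, and the whole integral is $O(t)$. This suffices when $K$ is bounded, because then $K^2/n=o(\rho_n)$.

If $K\to\infty$, the inactive end contributes $o(t)$. At the active end, $Q(ty)r(t)\to y^\varepsilon$, so the contribution is $t\,m_1'(0)\int_0^N(y^\varepsilon h-1)\,dy+o(t)$. Let $N\to\infty$ and apply the same argument to the control arm. This gives $\mathbb E(B_1-B_0)=\{b+o(1)\}t$.

*The fluctuations.* Write $nB_1$ as $K^{-1}$ times the sum of $m_1(S_i)-m_1(S_{i'})$ over all controls $i'$ and their matches $i$. Let $B_1^{(1)}$ be computed without unit 1, keeping the divisor $n$. With $u=U_1$, put $\Delta=Q(u+\delta_+)-Q(u-\delta_-)$.

If unit 1 is a control, deletion removes its own matches, so $n|B_1-B_1^{(1)}|\le C\Delta$. If it is treated, each control that used it takes a replacement within $K$ ranks of it. Then $n|B_1-B_1^{(1)}|\le CW\Delta$.

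Since $Q$ is bounded and has index $\varepsilon<1$ at zero, $\Delta\le CQ(u\vee t)(1+\delta/t)$. On $\mathcal G$ we also have $\Delta\le CQ(u)\delta/d$. Hence, conditionally on $u$,
$$\|\Delta\|_4\le CQ(u\vee t)\min(1,t/d).$$
Combine this with Lemma 2(a), and integrate against $du$ for a treated unit and $r\,du$ for a control. We obtain
$$n\,\mathbb E|B_1-B_1^{(1)}|\le Ct\log(1/t),\qquad n^2\,\mathbb E(B_1-B_1^{(1)})^2\le Ct.$$
The Efron–Stein inequality gives $n\mathbb V(B_1)\le Ct$. By exchangeability,
$$\Big|n\operatorname{Cov}\Big\{\frac1n\sum_i\tau(S_i),B_1\Big\}\Big|=n\big|\operatorname{Cov}\{\tau(S_1),B_1-B_1^{(1)}\}\big|\le Ct\log(1/t).$$
Both bounds are $o(\rho_n)$ in Design III. Collecting the terms proves the theorem. ∎

## S6. Proofs for Corollaries 1 and 2

The expansions hold along every sequence $K=o(n)$, so they hold uniformly over $K\le n/\log n$. In Design III, put $\nu=(\gamma-1)/(\gamma+1)$. Then $t\sum_jr_j(t)^2=t^{\nu+o(1)}$. If $\gamma_0\ne\gamma_1$, the heavier tail dominates this sum. If $\gamma_0=\gamma_1$, the two ends have the same $\kappa$. Thus, for $\gamma\ne\gamma^*$, $\mathcal E(t)$ has the order of this sum and the sign of $\gamma-\gamma^*$.

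The terms $1/K$ and $(K/n)^\nu$ balance at $K=n^{(\gamma-1)/(2\gamma)}$. This gives parts 1 and 2 of Corollary 1. In Designs I and II every $\kappa$ is positive, and in Design I we have $\mathcal E(t)\sim V't$. This gives part 3.

For Corollary 2, first suppose $\gamma<3$. Then $\nu<1/2$, and $\mathcal E(t)<0$ because $\gamma^*>3$. At $K=\lceil n^{1/3}\rceil$, $\mathcal E(t)$ dominates both $1/K$ and $K^2/n$, which proves part 1. Its magnitude grows with $K$ as $t^{\nu+o(1)}$, and $K^2/n$ overtakes it at $K=n^{2/(\gamma+3)+o(1)}$. This locates $K^*$ when $b\ne0$.

Now suppose $\gamma>3$. Then $t^{\nu+o(1)}=o(\sqrt t)$ and $2\sqrt t\le1/K+K^2/n$. For $b\ne0$ it follows that
$$\mathcal D_n+\Xi\sim V/K+b^2K^2/n,$$
which gives the formula for $K^*$. The example in part 2 has $\Xi=0$ and $b=\omega_0+\omega_1>0$. ∎

## S7. Proof for Theorem 4

*Reduction to a fixed score.* With arbitrarily high probability, the rounded estimator takes one of boundedly many deterministic values $\alpha_n=\alpha^*+O(n^{-1/2})$. The logistic model is locally asymptotically normal, so the laws of $(X_i,A_i)_{i\le n}$ under $\alpha_n$ and $\alpha^*$ are mutually contiguous (van der Vaart 1998, Chapters 6–7). It therefore suffices to prove the expansion when $\alpha_n$ both generates the treatments and defines the weights.

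Under Assumption 4, the bounds and limits in Section S1 are uniform in $\alpha$, and the indices are continuous in $\alpha$. Sections S2 and S3 use only these bounds and limits, so they apply along $\alpha_n$.

The terms of the expansion may be evaluated at $\alpha^*$. Indeed, Hölder's inequality and the exponential moment give $V(\alpha_n)\to V(\alpha^*)$. Also $|(\alpha_n-\alpha^*)^\top X|\le Cn^{-1/2}\log n$ outside an event of probability $n^{-2}$. Since $t\ge1/n$, comparing quantiles gives $r_{\alpha_n}(t)/r_{\alpha^*}(t)\to1$.

In Designs II and III, $r(t)/\log(1/t)\to\infty$. Moreover $\rho_n\ge r(t)/\sqrt n$. Considering $t\le n^{-1/4}$ and $t>n^{-1/4}$ separately, we obtain
$$t\bar r(t)\log(1/t)+n^{-1/2}\log n=o(\rho_n).\tag{5}$$
For fixed $x\in(0,p)$,
$$\int_0^p\bar r(u\vee t)^4du\le\bar r(t)^2\int_0^x\bar r^2+\bar r(x)^4.$$
Letting $n\to\infty$ and then $x\to0$ shows that
$$\frac1n\int_0^p\bar r(u\vee t)^4du=o(\rho_n^2).\tag{6}$$

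*Squared matching weights.* Let $T=n^{-1}\sum_iA_iw_i^2$. Deleting a control removes total weight $1$ from its matches. Deleting a treated unit removes its own term and passes total weight $W$ to units within $K$ ranks of it. Every weight involved is at most $\bar w$. So $nT$ changes by at most $2\bar w$ in the first case and $3\bar w^2$ in the second. The Efron–Stein inequality and Lemma 2(a) give
$$\mathbb V(T)\le\frac Cn\int_0^p\{\bar r(u\vee t)^4+r(u)\bar r(u\vee t)^2\}\,du.$$
The second term contributes $O\{\bar r(t)/n\}$. By (6), $T-\mathbb ET=o_{\mathbb P}(\rho_n)$.

*Squared inverse weights.* For AIPW, split $T$ at $U_i=xt$, with $x\in(0,1)$ fixed. The lower part is nonnegative and has mean $\int_0^{xt}\bar r^2\le C\{x^{1-2\varepsilon}+o(1)\}\rho_n$. The upper part has variance $o(\rho_n^2)$, by (6) and regular variation. Letting $x\to0$ gives $T-\mathbb ET=o_{\mathbb P}(\rho_n)$ again.

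*The least squares fit.* For either estimator, put
$$\mathbf B=\frac1n\sum_iX_i(1-A_iw_i),\qquad\hat\Omega=\frac1n\sum_iA_iX_iX_i^\top.$$
Fitting $\beta_1$ leaves the conditional mean unchanged. It replaces the weight of the error $Y_i-\mu_1(X_i)$ by $w_i+\mathbf B^\top\hat\Omega^{-1}X_i$. Since $\hat\Omega$ has a nonsingular limit, this changes $T$ by $O_{\mathbb P}(|\mathbf B|+|\mathbf B|^2)$. For AIPW, $\mathbf B=O_{\mathbb P}(n^{-1/2})$, because $\mathbb E(|X|^2/S)$ is bounded by Hölder's inequality.

For AMW, let $f(u)=\mathbb E(X\mid U=u)$. Then $\mathbb E\mathbf B=-\int_0^p f\,(\mathbb E_uW-r)\,du$ and $\int_0^p e^{c|f|}du\le C$. Use (3) where $|f|\le C'\log(1/t)$, with $C'$ large. Elsewhere use the Cauchy–Schwarz inequality and $\int(\mathbb E_uW-r)^2\le C$. This gives $|\mathbb E\mathbf B|\le Ct\bar r(t)\log(1/t)$.

Deleting unit $k$ changes $n\mathbf B$ by at most $2w_k\max_i|X_i|$. We have $\mathbb Ew_k^2\le C$ and $w_k\le n$, so the exponential moment and the Efron–Stein inequality give $\mathbb E|\mathbf B-\mathbb E\mathbf B|^2\le C(\log n)^2/n$. By (5), $\mathbf B=o_{\mathbb P}(\rho_n)$ for both estimators.

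The treated arm therefore contributes $v_1(\mathbb ET_{\mathrm{AMW}}-\mathbb ET_{\mathrm{AIPW}})+o_{\mathbb P}(\rho_n)$ to $\hat{\mathcal D}_n$. This is the quantity expanded in Section S3. Adding the control arm completes the proof. ∎
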